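\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathcal{N}}
\newcommand{\Los}{\mathcal{L}}
\newcommand{\AF}{\mathbf{AF}}
\newcommand{\PP}{\mathbf{P}}

\title{A Short Proof of the Dictatorship Theorem for\\ Value-Based Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In value-based argumentation, an agent's linear ranking of values determines which attacks between arguments succeed, and these attacks form the agent's \emph{defeat graph}. Lisowski, Doutre and Grandi showed, by a reduction to Arrow's theorem, that with finitely many agents and at least three arguments, every unanimous and independent aggregation rule that preserves being a defeat graph is dictatorial. We give a direct proof that uses no earlier result. One profile construction shows both that the same coalitions lose on all attacks between distinct arguments and that a union of losing coalitions loses. Hence some agent belongs to no losing coalition, and this agent is the dictator. The companion impossibility for aggregating rankings of at least three values follows in a few lines.
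\end{abstract}

\section{Introduction}

People who agree on the arguments in a debate may still disagree on which objections carry weight. Bench-Capon \cite{BC03} models this by attaching a \emph{value} to each argument in an attack graph in the sense of Dung \cite{Dung95}. An agent ranks the values and discards every attack whose target has a better value than its source. The remaining attacks form her \emph{defeat graph}.

A group seeking a common view can merge either its members' defeat graphs or their rankings. Lisowski, Doutre and Grandi \cite{LDG19} found an obstacle to each approach. Their main result, Theorem~3, says that a unanimous and independent rule for merging defeat graphs must be a dictatorship if its outcome is always a defeat graph of the same framework as its inputs. Their Theorem~4 says that a unanimous rule for merging rankings must be a dictatorship if the resulting defeat graph depends only on the individual defeat graphs. Both results concern finitely many agents with linear rankings, and they need at least three arguments and three values, respectively. Both are obtained from Arrow's theorem \cite{Arrow63}, which carries the combinatorial work.

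\paragraph{Our contribution}
We prove the main result from the definitions, under the same assumptions. Say that a coalition \emph{loses} on an attack if the rule rejects the attack when exactly that coalition supports it. The proof rests on one implication, for distinct arguments $a,b,c$:
\begin{quote}
if $X$ loses on $a\to b$ and $Y$ loses on $b\to c$, then $X\cup Y$ loses on $a\to c$.
\end{quote}
With $X$ or $Y$ empty, it says that losing does not depend on the attack. It then says that the union of all losing coalitions loses. That union therefore misses an agent, who turns out to be the dictator. There is no translation between two kinds of rules, no monotonicity lemma, no splitting of decisive coalitions and no pivotal voter. Only one framework needs to be preserved, which lets us deduce the second impossibility from the first.

\paragraph{Related Work}
The proof in \cite{LDG19} encodes rankings as defeat graphs of a complete framework on three arguments, builds a preference aggregation rule from the graph rule, transfers three axioms to it, and applies Arrow's theorem. The passage from this framework to all justifiable profiles is left implicit. We keep the idea of using a complete framework. To make their proof self-contained one must add a proof of Arrow's theorem, and the short ones fall mainly into two families.

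The first family studies decisive coalitions \cite{Arrow63,Blau72,KS72,Hansson76}. In the standard account given by Abramsky \cite[Section~2.3]{Abramsky14}, separate profiles are built to spread decisiveness between pairs, to prove monotonicity, and to split a decisive coalition. The decisive coalitions are then recognised as an ultrafilter. Closest to our work is the ultrafilter argument of Endriss and Grandi \cite{EG17} for graph aggregation, which classifies coalitions as exact sets of supporters of an edge and proves a neutrality lemma before the closure properties. Our ingredients come from this family. The implication above is the complementary form of the classical argument that decisive coalitions are closed under intersection, and changing a pair one endpoint at a time goes back to Arrow and Blau. What we add is the arrangement: when the implication is proved first, for individual attacks, it already contains the neutrality lemma, and the other constructions can be dropped.

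The second family uses Barber\`a's pivotal voters \cite{Barbera80,Geanakoplos05,Yu12,Fey14,ZK15}. The most economical version we know is Mossel's formulation of Barber\`a's argument for three alternatives \cite{Mossel12}, \cite[Section~1.2]{Mossel20}. It selects a pivotal voter and a witnessing vote pattern for each of two pairs, splices the patterns into a cyclic outcome if the voters differ, and then examines the rules that depend on a single voter. For the present theorem it must still be carried from triples to all justifiable profiles. Our saving over this route is smaller than over the first, and consists in having no pivots to locate and no witnesses to splice. A recent proof by Bonifacio \cite{Bonifacio26} takes a different and longer route through individual profiles. Several of the works cited also cover ties or non-unanimous rules, which play no role in the theorems considered here.

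\paragraph{Paper structure}
Section~\ref{sec:setting} recalls the model and the axioms. Section~\ref{sec:results} proves the impossibility for graph aggregation and derives the one for preference aggregation. Section~\ref{sec:conclusion} concludes.

\section{The setting}\label{sec:setting}

We use the model of \cite{LDG19}. Throughout, $\N=\{1,\dots,n\}$ is a finite, non-empty set of agents and $A$ is a set of arguments. A \emph{graph} on $A$ is identified with its set of \emph{attacks}, a subset of $A^2$, and we write $a\to b$ for the pair $(a,b)$. Linear orderings are strict.

\begin{definition}
A \emph{value-based argumentation framework} (VAF) is a tuple $\langle A,\to,V,\mathit{val}\rangle$ consisting of a graph $\to$ on $A$, a set $V$ of values and a map $\mathit{val}:A\to V$. An \emph{audience} is a linear ordering $P$ of $V$. The \emph{defeat graph} $\to_P$ induced by $P$ is obtained from $\to$ by deleting each attack $a\to b$ with $\mathit{val}(b)\succ_P\mathit{val}(a)$.
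\end{definition}

The main proof needs only the following framework.

\begin{example}\label{ex:complete}
In the \emph{complete VAF} $K_A$, every argument attacks every other argument, $V=A$, and $\mathit{val}$ is the identity. An audience keeps $a\to b$ exactly when it has $a\succ b$. So the defeat graphs of $K_A$ are the linear orderings of $A$.
\end{example}

\subsection{Aggregating preferences}

\begin{definition}[Preference aggregation rule]
A \emph{preference aggregation rule} on $V$ assigns a linear ordering $G(\PP)$ of $V$ to each profile $\PP=\langle P_1,\dots,P_n\rangle$ of linear orderings of $V$. We write $N_\PP^{u\succ v}$ for the set of agents who rank $u$ above $v$ in $\PP$.
\end{definition}

\subsection{Aggregating defeat graphs}

\begin{definition}[Graph aggregation rule]
A profile $\AF=\langle \mathit{AF}_1,\dots,\mathit{AF}_n\rangle$ of graphs on $A$ is \emph{justifiable} if its members are all defeat graphs of one VAF. A \emph{graph aggregation rule} on $A$ assigns a graph $F(\AF)$ on $A$ to each justifiable profile $\AF$.
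\end{definition}

Thus all our rules are restricted to justifiable profiles. The set of \emph{supporters} of $a\to b$ is $N_\AF^{a\to b}=\{i\in\N : (a,b)\in \mathit{AF}_i\}$. We say that $F$ \emph{accepts} $a\to b$ at $\AF$ if this attack belongs to $F(\AF)$, and \emph{rejects} it otherwise.

\begin{definition}[Preservation]
The rule $F$ \emph{preserves being a defeat graph of} a given VAF if it maps every profile of defeat graphs of that VAF to a defeat graph of that VAF. It \emph{preserves being a defeat graph} if it does so for every VAF on $A$.
\end{definition}

\subsection{Aggregation Axioms}

\begin{definition}
A preference aggregation rule $G$ is \emph{unanimous} if $N_\PP^{u\succ v}=\N$ implies $u\succ_{G(\PP)}v$. It is \emph{dictatorial} if some agent $i$ has $G(\PP)=P_i$ for all $\PP$.
\end{definition}

\begin{definition}
With $\AF$ and $\AF'$ ranging over justifiable profiles, a graph aggregation rule $F$ is:
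\begin{itemize}
\item \emph{unanimous} if it accepts $a\to b$ at $\AF$ whenever $N_\AF^{a\to b}=\N$;
\item \emph{independent} if it decides $a\to b$ in the same way at $\AF$ and $\AF'$ whenever $N_\AF^{a\to b}=N_{\AF'}^{a\to b}$;
\item \emph{dictatorial} if some agent $i$ has $F(\AF)=\mathit{AF}_i$ for all $\AF$.
\end{itemize}
\end{definition}

\section{Impossibility Results}\label{sec:results}

\subsection{Graph aggregation}

The following is Theorem~3 of \cite{LDG19}, with its tacit assumption $|A|\ge3$ made explicit.

\begin{theorem}\label{thm:graph}
Let $|A|\ge 3$. Every unanimous and independent graph aggregation rule $F$ on $A$ that preserves being a defeat graph is dictatorial. It is enough that $F$ preserve being a defeat graph of $K_A$.
\end{theorem}

\begin{proof}
By Example~\ref{ex:complete}, $F$ maps profiles of linear orderings of $A$ to linear orderings. For $a\ne b$, define the family of coalitions that lose on $a\to b$:
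\[
\Los_{ab}=\{\,N_\AF^{a\to b} : \AF \text{ is justifiable and $F$ rejects $a\to b$ at } \AF\,\}.
\]
By independence, $F$ rejects $a\to b$ exactly when its set of supporters lies in $\Los_{ab}$. Unanimity gives $\N\notin\Los_{ab}$. It also gives $\emptyset\in\Los_{ab}$: if everyone submits a linear ordering with $b\succ a$, then the outcome is a linear ordering with $b\succ a$.

We claim that, for distinct $a,b,c$,
\begin{equation}\label{eq:union}
X\in\Los_{ab}\ \text{ and }\ Y\in\Los_{bc}\quad\Longrightarrow\quad X\cup Y\in\Los_{ac}. \tag{$*$}
\end{equation}
Give every agent a linear ordering with $c\succ b\succ a$. Now let the members of $X$ move $a$ to the top, and let the members of $Y$ move $c$ to the bottom. The sets of supporters of $a\to b$, $b\to c$ and $a\to c$ become exactly $X$, $Y$ and $X\cup Y$. The first two attacks are rejected, so the outcome has $c\succ b\succ a$, and the third is rejected too. This proves \eqref{eq:union}.

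Taking $Y=\emptyset$ gives $\Los_{ab}\subseteq\Los_{ac}$, and taking $X=\emptyset$ gives $\Los_{bc}\subseteq\Los_{ac}$. Since $a,b,c$ are arbitrary, both inclusions are equalities. Hence all the $\Los_{ab}$ are one family $\Los$, because $\Los_{ab}=\Los_{ad}=\Los_{a'd}=\Los_{a'b'}$ for any $d\notin\{a,a'\}$.

By \eqref{eq:union}, the finite family $\Los$ contains the union of all its members. That union is therefore not $\N$, so some agent $i$ belongs to no member of $\Los$. Conversely, let $X$ be a coalition with $i\notin X$, and take a profile of linear orderings in which exactly the members of $X$ have $a\succ b$. Here $i$ supports $b\to a$, so $b\to a$ is accepted, $a\to b$ is rejected, and $X\in\Los$. Thus $\Los=\{X\subseteq\N: i\notin X\}$. In other words, at every justifiable profile $F$ agrees with $i$ on all attacks between distinct arguments.

Finally, no audience deletes a self-attack, so at a justifiable profile $a\to a$ is supported by everyone or by no one. In the first case it is accepted by unanimity. In the second it is rejected by independence, since it is rejected at profiles of linear orderings. So $F(\AF)=\mathit{AF}_i$ for every justifiable $\AF$.
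\end{proof}

The next observation concerns the hypotheses of the theorem and is not used elsewhere.

\begin{observation}
(1) An independent graph aggregation rule that preserves being a defeat graph of every VAF on $A$ is automatically unanimous.
(2) The conclusion of Theorem~\ref{thm:graph} fails when $|A|=2$ and $n\ge3$ is odd.
\end{observation}

\begin{proof}
(1) The VAF with one value and the single attack $a\to b$ has only one defeat graph, which contains that attack. The rule must return this graph when everyone submits it. By independence, it accepts $a\to b$ whenever everyone supports it.

(2) Accept an attack when more than half of the agents support it. This rule is unanimous, independent and not dictatorial. A VAF on two arguments has at most two defeat graphs, so in any profile of them one graph is submitted by a majority, and the rule returns that graph.
\end{proof}

\subsection{Preference aggregation}

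The second impossibility concerns preference aggregation rules whose effect on attacks can be computed from the agents' defeat graphs alone.

\begin{definition}[Correspondence]
A graph aggregation rule $F$ on $A$ \emph{corresponds} to a preference aggregation rule $G$ on $V$ if, for every VAF $\langle A,\to,V,\mathit{val}\rangle$ and every profile $\PP$ of audiences, $F$ maps $\langle\to_{P_1},\dots,\to_{P_n}\rangle$ to $\to_{G(\PP)}$.
\end{definition}

The following gives Theorem~4 of \cite{LDG19}. Correspondence is needed on just one set of arguments.

\begin{theorem}\label{thm:pref}
Let $|V|\ge3$ and let $G$ be a unanimous preference aggregation rule on $V$. If a graph aggregation rule $F$ on some set $A$ with $|A|\ge2$ corresponds to $G$, then $G$ is dictatorial.
\end{theorem}

\begin{proof}
Fix distinct $a,b\in A$. Let $\mathcal W$ be the family of coalitions $X$ such that $F$ accepts $a\to b$ when the members of $X$ submit this attack alone and all other agents submit the empty graph. For distinct $u,v\in V$, apply correspondence to a VAF whose only attack is $a\to b$, with $\mathit{val}(a)=u$ and $\mathit{val}(b)=v$. This gives, for every $\PP$,
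\[
u\succ_{G(\PP)}v\quad\Longleftrightarrow\quad N_\PP^{u\succ v}\in\mathcal W .
\]
Since $G$ is unanimous, $\N\in\mathcal W$ and $\emptyset\notin\mathcal W$.

Now regard $V$ as a set of arguments, and let $F'$ be the graph aggregation rule on $V$ that accepts exactly the attacks whose set of supporters lies in $\mathcal W$. It is independent and unanimous. It coincides with $G$ on profiles of linear orderings, so it preserves being a defeat graph of $K_V$. By Theorem~\ref{thm:graph}, $F'$ is dictatorial, and hence so is $G$.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:conclusion}

Both dictatorship theorems of \cite{LDG19} come down to one profile, in which one coalition raises an argument and another lowers one. The proof also describes the dictator directly, as the only agent who never supports a rejected attack.

The argument uses three arguments that have distinct values and all attack one another. Lisowski, Doutre and Grandi propose studying aggregation for restricted classes of frameworks. A natural next step is to determine in which sparser frameworks an analogue of \eqref{eq:union} still forces a single dictator.

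\end{document}
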